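\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{question}[thm]{Question}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ve}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\rank}{rank}

\title{Stabilization time of the toric homogeneous\\ Markov chain polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the design polytope $P^{S,T}$ of the toric homogeneous Markov chain
model with $S$ states and time $T$, without self-loops and initial parameters.
For $S=3$, Haws, Mart\'in del Campo, Takemura and Yoshida gave formulas for its
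facets that depend on $T$ modulo $6$ and hold for all $T\ge5$. We ask what
replaces the number $5$ when $S$ is large. We prove that, as $S\to\infty$, the
combinatorial type of $P^{S,T}$ becomes periodic in $T$ only at time
$2^{\Theta(S^2)}$, and that $2^{\Theta(S^2)}$ different types occur. Likewise,
a description by inequalities whose coefficients are quasi-polynomials in $T$,
of period and degree $2^{o(S^2)}$, can hold for all $T\ge T_0$ only if
$T_0\ge2^{\Omega(S^2)}$, and such a description exists for $T>2^{7S^2}$.
The lower bounds come from a face whose combinatorial type encodes the binary
expansion of a number close to $T/4$.

\medskip\noindent
\textbf{Keywords} Toric homogeneous Markov chains $\cdot$ polytopes $\cdot$
face lattices $\cdot$ eventual periodicity
\end{abstract}

\section{Introduction}

A time-homogeneous Markov chain on the states $[S]=\{1,\dots,S\}$ moves from
$i$ to $j$ with a probability $p_{ij}$ that is the same at every step. If it is
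observed at $T$ consecutive times, it produces the word $w=s_1\cdots s_T$ with
probability
\[
\pi_{s_1}p_{s_1s_2}\cdots p_{s_{T-1}s_T},
\]
where $\pi$ is the initial distribution. Letting the parameters be arbitrary
non-negative numbers, and normalizing only the total probability, gives the
toric homogeneous Markov chain (THMC) model. We work with the version in which
$\pi$ is constant and all $p_{ii}$ vanish, that is, the model without initial
parameters and self-loops.

Conditional goodness-of-fit tests for such models use Markov bases
\cite{DS,TH}. The sufficient statistic is the vector of transition counts, and
the convex hull of the count vectors of all words is the \emph{design polytope}
$P^{S,T}$. Since the number of words grows exponentially with $T$ when $S\ge3$,
one looks for descriptions of the model that are uniform in $T$.

Haws, Mart\'in del Campo, Takemura and Yoshida \cite{HMTY} found such a
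description for three states. They showed that $P^{3,T}$ has $24$ facets for
every $T\ge5$, and they listed these in a table whose entries are affine
functions of $T$ on each residue class modulo $6$. The table led them to the
normality of the semigroup and to Markov bases of degree at most $6$; Nor\'en
\cite{Noren} later lowered the degree to $2$. Before that, Haws, Mart\'in del
Campo and Yoshida \cite{HMY} had bounded the number of vertices of $P^{3,T}$
and conjectured that its $f$-vector stabilizes periodically. For any number of
states, Kuo \cite{Kuo} proved that the number of vertices of the related
Viterbi polytopes is eventually periodic, with period $\lcm(1,\dots,S)$.

These results leave open how long one must wait for periodic behavior when $S$
is large. There are reasons to expect a short wait. The non-periodic part of a
word that gives a vertex has length $O(S^2)$ \cite{Kuo}. Moreover, for any
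transition costs, the optimal cost of a word with $n\ge(S-1)^2+1$ steps is a
minimum of at most $S$ terms, each linear plus periodic in $n$
\cite[Corollary 4.3]{MNS}. We know of no earlier superpolynomial lower bound on
the waiting time.

We show that the waiting time is $2^{\Theta(S^2)}$. There are absolute
constants $\delta,K>0$ such that, for all sufficiently large $S$, no
combinatorial type occurs more than $S^K$ times among the polytopes $P^{S,T}$
with $T\le2^{\delta S^2}$. On the other hand, the type is periodic for
$T>2^{7S^2}$. Here we compare abstract face lattices, with no labeling of the
vertices. We also show that a table of inequalities as in \cite{HMTY} exists
for $T>2^{7S^2}$, and that no table of period and degree $2^{o(S^2)}$ can start
before time $2^{\Omega(S^2)}$.

Several ingredients have known sources. The upper bound uses the successive
removal of optimal cycles from max-plus algebra \cite{Nachtigall,MNS}. The lower
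bound follows the classical plan of encoding arithmetic in a vector
configuration, after von Staudt, and the configuration in a face lattice, after
Lawrence; see \cite[Lecture 6]{Ziegler}. Our words behave like cells of a
three-way table with fixed line sums, a setting shown to be universal by
De Loera and Onn \cite{DO}. The idea of encoding $m$ binary digits and then
identifying vertices until only $O(\sqrt m)$ remain appears in Newman's work on
torsion in homology \cite{Newman}. Our task is to make the identifications so
that the result is a face of $P^{S,T}$, and to make this face depend on $T$.

The paper is organized as follows. Section~\ref{sec:notation} fixes notation.
Section~\ref{sec:upper} proves the upper bounds. In Section~\ref{sec:face} we
construct the face, and in Section~\ref{sec:lower} we derive the lower bounds
from it. Section~\ref{sec:discussion} contains remarks and an open question.

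\section{Notation}\label{sec:notation}

Throughout, $S,T\ge3$, and $n=T-1$ is the number of steps. We put
$\Lambda=\lcm(1,\dots,S)$. Let $E$ be the set of pairs $ij$ of distinct states.
A \emph{word} is a sequence of states in which consecutive letters differ. Its
vector of transition counts is $\ve a_w\in\Z^E$. The vectors $\ve a_w$ of the
words with $T$ letters are the \emph{columns} of the design matrix. Their convex
hull is $P^{S,T}$, and the cone they generate is $C^{S,T}$.

For a polynomial $f\in\Z[\tau]$, the \emph{norm} $\|f\|$ is the sum of the
absolute values of its coefficients. The norm of a vector of polynomials is the
sum of the norms of its entries. The norm of a determinant is at most the
product of the norms of its rows, or of its columns. All constants implied by
$O(\cdot)$ are absolute.

\subsection{Polytopes and tables}

Two polytopes have the same \emph{combinatorial type} if their face lattices
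are isomorphic. A vector $\ve c\in\R^E$ is \emph{valid} if
$\ve c\cdot\ve a_w\ge0$ for all columns. A \emph{dependency} of a family of
vectors is a list of real coefficients of a vanishing linear combination. Every
column has coordinate sum $n$. Therefore the dependencies among the vertices of
a face $F$ of $P^{S,T}$ form a space of dimension
\begin{equation}\label{eq:dep}
\#\{\text{vertices of }F\}-\dim F-1,
\end{equation}
and this number is determined by the face lattice.

Fix $S$. A \emph{table} of \emph{period} $\Pi$, \emph{degree} $d$ and
\emph{threshold} $T_0$ assigns to each residue class modulo $\Pi$ a finite list
of \emph{rows} $\ve c(T)\in\R[T]^E$, of degree at most $d$, such that
\[
C^{S,T}=\{\ve x\in\R^E\mid \ve c(T)\cdot\ve x\ge0
\text{ for all rows in the list}\}
\]
for every $T\ge T_0$ in the class. Redundant rows are allowed. In these terms,
\cite{HMTY} gives for $S=3$ a table of period $6$, degree $1$ and
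threshold~$5$.

\subsection{Directed graphs}

A \emph{cycle} is a simple directed cycle. A \emph{polygon} is a subgraph that
becomes a simple cycle when directions are ignored. The \emph{vector} of a
polygon, traversed in a given sense, has entry $1$ on the edges traversed
forwards, $-1$ on those traversed backwards, and $0$ elsewhere. A real function
on the edges of a polygon has equal inflow and outflow at every vertex if and
only if it is a multiple of this vector.

\section{The design polytope for long words}\label{sec:upper}

In this section $n\ge2S^2$. A \emph{cycle sequence} is a list $Z_1,Z_2,\dots$
of disjoint cycles on $[S]$ that covers all states but at most one. It has at
most $S/2$ members. Let $U_j$ be the set of states outside
$Z_1,\dots,Z_{j-1}$. A word has \emph{level} $j$ if it stays in $U_j$ and meets
$Z_j$. Every word with at least one step has a level.

We follow the words of level $j$ in an auxiliary directed graph $D_j$. A node
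records the current state in $U_j$, the number of steps taken modulo $|Z_j|$,
and whether $Z_j$ has been met. Each transition within $U_j$ gives arcs that
update these data. The \emph{initial} nodes are those of the one-letter words,
and we keep only the nodes reachable from them. A node is \emph{final} if $Z_j$
has been met and the number of steps is congruent to $n$. The graphs $D_j$
together have at most $2S^2$ nodes.

A simple path in $D_j$ from an initial to a final node has fewer than $2S^2$
arcs. Its word meets $Z_j$, so we can insert copies of $Z_j$ until there are
exactly $n$ steps. We call the result the \emph{padded word} of the path.

Given $\ve c\in\R^E$, choose the cycles successively so that $Z_j$ has the
least mean cost $\lambda_j$ among the cycles in $U_j$. We call such a sequence
\emph{adapted} to $\ve c$. Give an arc of $D_j$ with transition $uv$ the
\emph{reduced cost} $c_{uv}-\lambda_j$. Closed walks in $D_j$ then have
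non-negative reduced cost. The cost of a word of level $j$ with $n$ steps is
$n\lambda_j$ plus its reduced cost, and padding does not change the reduced
cost.

The first lemma is a version of Kuo's description of the vertices \cite{Kuo}.

\begin{lem}\label{lem:vertices}
For each residue $r$ modulo $\Lambda$ there is a finite set
$\mathcal V_r\subset\Z[\tau]^E$ of vectors of degree at most $1$ and norm at
most $4S^3$ with the following property. If $n\ge2S^2$ and $n\equiv r$, then
each $\ve v(n)$ with $\ve v\in\mathcal V_r$ is a positive multiple of a column,
and each vertex of $P^{S,T}$ has a positive multiple of this form.
\end{lem}

\begin{proof}
Take a word $w$ with $t<2S^2$ steps and a cycle $Z$ that it meets, with
$t\equiv r\pmod{|Z|}$. Let $\mathcal V_r$ consist of the vectors
$|Z|\,\ve a_w+(\tau-t)\ve 1_Z$, where $\ve 1_Z$ is the indicator of the edges of
$Z$. The norm is at most $S(2t+1)\le4S^3$. At $\tau=n$ we get $|Z|$ times the
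column obtained by inserting copies of $Z$ into $w$.

Given a vertex, choose $\ve c$ that is minimized only there, and an adapted
cycle sequence. Lift a word of the vertex to the graph $D_j$ of its level, and
delete closed subwalks until a simple path remains. The padded word costs no
more than the original one, so its column is the given vertex.
\end{proof}

\begin{lem}\label{lem:normals}
Let $\mathcal F$ be the finite set of vectors in $\Z[\tau]^E$ whose entries have
degree at most $S/2$ and norm at most $2^{6S^2}$. If $n\ge2S^2$, then every
valid vector is a non-negative combination of valid vectors $\ve f(n)$ with
$\ve f\in\mathcal F$.
\end{lem}

\begin{proof}
For a cycle sequence, consider the following system. Its unknowns are $\ve c$,
the numbers $\lambda_j$, and a number $\varphi(\nu)$ for each node $\nu$ of each
$D_j$.
\begin{equation}\label{eq:system}
\begin{aligned}
\varphi(\nu')-\varphi(\nu)&\le c_{uv}-\lambda_j
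 &&\text{for each arc $\nu\to\nu'$ of $D_j$ with transition $uv$},\\
\varphi(\nu)&\le0&&\text{for each initial node of }D_j,\\
\varphi(\nu)+n\lambda_j&\ge0&&\text{for each final node of }D_j.
\end{aligned}
\end{equation}
Summing along the lift of a word shows that the $\ve c$-part of every solution
is valid. Conversely, let $\ve c$ be valid. Take an adapted cycle sequence with
its means $\lambda_j$, and let $\varphi(\nu)$ be the least reduced cost of a
walk from an initial node to $\nu$. This minimum is attained on a simple path.
For a final node, $\varphi(\nu)+n\lambda_j$ is therefore the cost of a padded
word. Hence \eqref{eq:system} holds.

The solution cone of \eqref{eq:system} is generated by the extreme rays of its
intersections with the orthants. By Cramer's rule, these rays are spanned by
vectors whose entries are $0$, $\pm1$, or subdeterminants of the system up to
sign. Write $\tau$ for the coefficient $n$ in the last line. There are at most
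$3S^2$ unknowns, each row has norm at most $4$, and $\tau$ occurs only in the
columns of the $\lambda_j$. So each subdeterminant has norm at most $4^{3S^2}$
and degree at most $S/2$. The $\ve c$-parts of the generators are the required
vectors.
\end{proof}

\begin{thm}\label{thm:upper}
Let $S\ge3$. For $T>2^{7S^2}$, the combinatorial type of $P^{S,T}$ depends only
on $T$ modulo $\Lambda$. There is a table of period $\Lambda$, degree
$\lfloor S/2\rfloor$ and threshold $2^{7S^2}+1$.
\end{thm}

\begin{proof}
For $\ve f\in\mathcal F$ and $\ve v\in\mathcal V_r$, the integer polynomial
$\ve f\cdot\ve v$ has norm at most $4S^3\,2^{6S^2}\le2^{7S^2}$. It is either
zero or has the sign of its leading coefficient for all $\tau\ge2^{7S^2}$.
Thus, for $n\ge2^{7S^2}$ with $n\equiv r$, the set of $\ve f$ with $\ve f(n)$
valid does not depend on $n$. By Lemma~\ref{lem:normals} these vectors form a
table. The subsets of $\mathcal V_r$ on which they vanish do not depend on $n$
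either. By Lemmas~\ref{lem:vertices} and~\ref{lem:normals}, the face lattice is
the lattice of intersections of these subsets.
\end{proof}

\section{A face that records the length}\label{sec:face}

Let $m\ge1$ and $N=3m+2$. We first describe a vector configuration in $\Z^N$
whose ranks determine an integer $k<2^m$. We represent it by polygons in a
directed graph with $O(N)$ vertices, and fold this graph onto $O(\sqrt N)$
states. Finally we turn the folded graph into a face of the design polytope. In
that face, $k$ is the number of times that two particular words run around a
cycle of length four.

\subsection{A rigid configuration}

Let $B$ be the set of nonzero vectors in $\{0,1,-1\}^N$ whose support lies
within four consecutive positions and whose first nonzero entry is $1$. For
$k\ge2$ put
\[
M_k=B\cup\{\ve g\},\qquad \ve g=\ve e_1-k\ve e_2 .
\]

\begin{lem}\label{lem:binary}
If $0\le k<2^m$, there is $\ve z\in\Z^N$ with $z_1=k$ and $z_2=1$ such that the
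hyperplane $\ve z^\perp$ has a basis contained in $B$.
\end{lem}

\begin{proof}
Put $k_j=\lfloor k/2^{m-j}\rfloor$, so that $k_0=0$, $k_m=k$ and
$k_j-2k_{j-1}\in\{0,1\}$. Let
\[
\ve z=(k_m,1,\;k_{m-1},k_{m-1},1,\;\dots,\;k_0,k_0,1).
\]
Every entry except the last is the sum of some, possibly none, of the at most
three entries that directly follow it. These relations give $N-1$ vectors of
$B\cap\ve z^\perp$ in echelon form.
\end{proof}

\begin{lem}\label{lem:rigid}
Let $2\le k<2^m$. Let $(\ve b')_{\ve b\in M_k}$ be a family of real vectors in
which every subfamily has the same rank as the corresponding subset of $M_k$.
Then $\ve b'=t_{\ve b}A\ve b$ for an injective linear map $A$ and nonzero
scalars $t_{\ve b}$.
\end{lem}

\begin{proof}
The vectors $\ve e_i'$ are a basis of the span of the family, and
$(\ve e_i-\ve e_{i+1})'$ is a combination of $\ve e_i'$ and $\ve e_{i+1}'$ with
nonzero coefficients. Use successively rescaled $\ve e_i'$ as coordinate
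vectors, and call $\ve b$ \emph{fixed} if $\ve b'$ is a multiple of $\ve b$. We
may then assume that all $\ve e_i$ and $\ve e_i-\ve e_{i+1}$ are fixed.

Ranks determine whether a vector lies in the span of others. Hence $\ve b$ is
fixed whenever $\R\ve b$ is the intersection of two subspaces spanned by fixed
vectors. We apply this repeatedly, ignoring overall signs. Let $i,j,l$ be
distinct and within four consecutive positions. Then
\begin{align*}
\R(\ve e_i-\ve e_j)&=\langle\ve e_i,\ve e_j\rangle\cap
 \langle\ve e_1-\ve e_2,\dots,\ve e_{N-1}-\ve e_N\rangle,\\
\R(\ve e_i+\ve e_j-\ve e_l)&=\langle\ve e_i-\ve e_l,\ve e_j\rangle\cap
 \langle\ve e_j-\ve e_l,\ve e_i\rangle,\\
\R(\ve e_i+\ve e_j)&=\langle\ve e_i,\ve e_j\rangle\cap
 \langle\ve e_i+\ve e_j-\ve e_l,\ve e_l\rangle .
\end{align*}
So all members of $B$ with at most two nonzero entries are fixed. If
$\ve b\in B$ has more, and $i\ne j$ lie in its support, then
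$\R\ve b=\langle\ve b-b_i\ve e_i,\ve e_i\rangle\cap
\langle\ve b-b_j\ve e_j,\ve e_j\rangle$. By induction all of $B$ is fixed.
Finally $\R\ve g=\langle\ve e_1,\ve e_2\rangle\cap\ve z^\perp$, with $\ve z$
from Lemma~\ref{lem:binary}.
\end{proof}

\subsection{Diamonds and rings}

We build a directed graph $\Gamma$ that depends only on $N$. A \emph{diamond}
$\Delta$ is a polygon with four vertices $p,y^+,q,y^-$. Its vector, for the
traversal in this order, is $\ve\gamma(\Delta)$. We start with the following
diamonds:
\begin{itemize}
\item $R_1,\dots,R_N$, each with edges $p\to y^\pm$ and $q\to y^\pm$;
\item $Q$, with edges $p\to y^\pm$ and $y^\pm\to q$;
\item $Z^+$ and $Z^-$, each a cycle $p\to y^+\to q\to y^-\to p$.
\end{itemize}
We identify $p(Z^+)$ with $y^+(Q)$, and $p(Z^-)$ with $y^-(Q)$. Otherwise the
diamonds are disjoint. They share no edges, so their vectors are linearly
independent.

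A \emph{link} is a list $(\Delta_1,\sigma_1),\dots,(\Delta_r,\sigma_r)$ of
disjoint diamonds with signs. For each link we add new vertices
$d_1,\dots,d_r$ and edges $q(\Delta_s)\to d_s\leftarrow p(\Delta_{s+1})$, with
indices modulo $r$. The link has two \emph{rings} $H^+$ and $H^-$. The ring
$H^\pm$ is the polygon that passes through
\[
p(\Delta_s),\quad y^{\pm\sigma_s}(\Delta_s),\quad q(\Delta_s),\quad d_s
\qquad (s=1,\dots,r)
\]
in this order. If $\ve h(H)$ denotes the vector of a ring, then
\begin{equation}\label{eq:rings}
\ve h(H^+)-\ve h(H^-)=\sum_s\sigma_s\ve\gamma(\Delta_s).
\end{equation}
For each $\ve b\in B$ we use the link formed by the pairs $(R_i,b_i)$ with
$b_i\ne0$, in increasing order of $i$. We also use two \emph{special} links,
\begin{equation}\label{eq:special}
(R_1,+),(Q,-)\qquad\text{and}\qquad(R_2,-),(Z^+,-),(Z^-,+).
\end{equation}
This completes $\Gamma$. Every ring is an induced subgraph, and every edge lies
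on a ring. Call a vertex \emph{mixed} if it is neither a source nor a sink of
$\Gamma$. The mixed vertices are the vertices of $Q\cup Z^+\cup Z^-$ other than
$p(Q)$. Every edge into a mixed vertex belongs to one of these three diamonds.

\subsection{Folding}

\begin{lem}\label{lem:snake}
There are points $\ve\xi_0=\ve 0,\ve\xi_1,\dots,\ve\xi_N\in\Z^3$, with
coordinates of size $O(\sqrt N)$ and coordinate sums in $\{0,1\}$, such that
consecutive points differ in only one coordinate and
\[
\|\ve\xi_i-\ve\xi_j\|_\infty\le1\quad\Longrightarrow\quad|i-j|\le9 .
\]
\end{lem}

\begin{proof}
Let $(x_i,y_i)$ be the path in $\Z^2$ that starts at the origin and repeats the
following pattern: $\lceil\sqrt N\rceil$ unit steps right, three up,
$\lceil\sqrt N\rceil$ left, three up. Non-consecutive straight segments are at
$\ell_\infty$-distance at least $3$. So two points at distance at most $2$ are
at most four steps apart.

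Put $\ve\xi_{2i}=(x_i,y_i,-x_i-y_i)$. The nonzero entries of
$\ve\xi_{2i+2}-\ve\xi_{2i}$ are one $1$ and one $-1$. Let $\ve\xi_{2i+1}$ be the
coordinatewise maximum of these two points; it exceeds each of them by a unit
vector. If $\|\ve\xi_i-\ve\xi_j\|_\infty\le1$, then
$\ve\xi_{2\lfloor i/2\rfloor}$ and $\ve\xi_{2\lfloor j/2\rfloor}$ are at distance
at most $2$. Hence $|\lfloor i/2\rfloor-\lfloor j/2\rfloor|\le4$.
\end{proof}

An \emph{object} is a vertex of $\Gamma$ or a ring. Its \emph{kind} is source,
sink, mixed or ring. We distribute the objects into blocks. The vertices of
$R_i$ go to block $\lfloor(i-1)/4\rfloor$, and those of $Q$ and $Z^\pm$ go to
block $0$. The rings and the vertices $d_s$ of a link go to the block of its
first diamond. Each block has $O(1)$ objects, which we number serially. A ring
and its vertices lie within two consecutive blocks. The rings of the special
links lie in block $0$, together with all their vertices.

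The \emph{height} of a source, a sink or a ring in block $i$ is the first,
second or third coordinate of $\ve\xi_i$, respectively. Mixed vertices have
height $0$. The \emph{class} $[o]$ of an object $o$ consists of its height
$\hgt(o)$, its kind, its block modulo $12$, and its serial number. There are
$O(\sqrt N)$ classes. Two objects of the same class are equal if their blocks
differ by at most $11$.

A \emph{flag} is a triple $(H,u,v)$ in which $u\to v$ is an edge of the ring
$H$. We then call $(H,u)$ an \emph{entry pair} and $(v,H)$ an \emph{exit pair}.

\begin{lem}\label{lem:fold}
\begin{enumerate}
\item An edge of $\Gamma$, an entry pair, or an exit pair is determined by the
classes of its two members.
\item Let $(H,u)$ be an entry pair, $u'\to v$ an edge, and $(v',H')$ an exit
pair, with $[u]=[u']$, $[v]=[v']$ and $[H]=[H']$. Then
$\hgt(u)+\hgt(v)+\hgt(H)\in\{0,1\}$ if and only if all three come from one flag.
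\item If $(H,u)$ is an entry pair and $(u',H')$ is an exit pair with
$[u]=[u']$ and $[H]=[H']$, then $u=u'$, $H=H'$, and both have height $0$.
\end{enumerate}
\end{lem}

\begin{proof}
Associate with a flag the point $(\hgt(u),\hgt(v),\hgt(H))$. For a special link
this point is $\ve\xi_0$. For any other link, $u$ is a source, $v$ is a sink,
and the three objects lie in two consecutive blocks. The points of these blocks
differ in only one coordinate, so the point of the flag is one of them. In all
cases the point is some $\ve\xi_i$, and the three objects lie in blocks within
$1$ of $i$. By Lemma~\ref{lem:snake}, if two flags have points at distance at
most $1$, then their objects lie in blocks that differ by at most $11$. Their
objects of equal class are then equal.

For (1), extend two pairs with the same classes to flags. The two points agree
in two coordinates and have sums in $\{0,1\}$, so they are at distance at most
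$1$.

For (2), the point of a flag has sum $0$ or $1$. Conversely, suppose that
$(\hgt(u),\hgt(v),\hgt(H))$ has such a sum, and extend the three pairs to flags.
Their points can differ from this one only in the second, third and first
coordinate, respectively, and by at most $1$. So they are at mutual distance at
most $1$, and $u=u'$, $v=v'$, $H=H'$. Since $H$ is induced, $u\to v$ is an edge
of $H$.

For (3), $u$ is not a sink and $u'$ is not a source. They have the same kind, so
both are mixed. Then $u,u',H,H'$ all lie in block $0$.
\end{proof}

\subsection{The face}

Number the classes of rings $0,\dots,\rho-1$, and write $t(H)$ for the number of
$[H]$. For $n\ge2\rho+11$, define $L$ and $k\ge2$ by
\begin{equation}\label{eq:k}
n=L+3+4k,\qquad 2\rho\le L\le2\rho+3 .
\end{equation}
We define a directed graph $G$. Its \emph{core} vertices are the classes of
vertices of $\Gamma$. It also contains a path $\alpha_0\to\dots\to\alpha_L$ and
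a cycle $\omega_0\to\omega_1\to\cdots$ of length $2\rho+4$, whose indices are
read modulo $2\rho+4$. The remaining edges are:
\begin{itemize}
\item a \emph{core edge} $[u]\to[v]$ for each edge $u\to v$ of $\Gamma$;
\item an \emph{entry edge} $\alpha_{2t(H)}\to[u]$ for each entry pair $(H,u)$;
\item an \emph{exit edge} $[v]\to\omega_{2t(H)}$ for each exit pair $(v,H)$;
\item the edge $\alpha_L\to[p(Q)]$.
\end{itemize}
These edges are distinct by Lemma~\ref{lem:fold}(1). There are no loops, because
the ends of an edge of $\Gamma$ lie in equal or consecutive blocks. The graph
$G$ has at most $\kappa\sqrt m$ vertices, for an absolute constant $\kappa$.

From now on we put $\delta=\kappa^{-2}$ and $m=\lfloor\delta S^2\rfloor$, and we
assume that $S$ is so large that $m\ge1$. We regard the vertices of $G$ as
states in $[S]$. Then $\rho$ depends only on $S$, and $2\rho+4\le S$. In
particular, \eqref{eq:k} applies to every $n\ge2S^2$.

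We single out the following words with $n$ steps, where $t=t(H)$:
\begin{align*}
w(H,u,v)&=\alpha_0\cdots\alpha_{2t}\,[u]\,[v]\,\omega_{2t}\cdots\omega_{n-3}
 &&\text{for each flag }(H,u,v),\\
w(H,u)&=\alpha_0\cdots\alpha_{2t}\,[u]\,\omega_{2t}\cdots\omega_{n-2}
 &&\text{if $u$ is both a tail and a head in $H$}.
\end{align*}
We add two words $w^+$ and $w^-$. The word $w^\pm$ runs from $\alpha_0$ to
$\alpha_L$, passes through $[p(Q)]$ to $[y^\pm(Q)]$, goes $k$ times around the
image of $Z^\pm$, and ends at $[q(Q)]$.

\begin{lem}\label{lem:face}
The columns of these words are distinct, and they are the vertices of a face $F$
of $P^{S,T}$.
\end{lem}

\begin{proof}
We pass to smaller faces in several steps. First set the counts of all
transitions outside $G$ to zero. No edge enters $\alpha_0$, so maximizing the
number of transitions out of $\alpha_0$ selects the words that start there. For
these words, the indicator $\chi(s)$ of ending at a state $s\ne\alpha_0$ is
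linear: it is the inflow at $s$ minus the outflow. We may therefore restrict to
the words that end at $\omega_{n-2}$, $\omega_{n-3}$ or $[q(Q)]$.

Such a word leaves the path at some $\alpha_i$ and then has $j\ge1$ core
letters. The number $j$ counts the transitions into core vertices, so
\[
\Phi=j-\chi(\omega_{n-2})-2\chi(\omega_{n-3})-(n-L)\chi([q(Q)])
\]
is linear. We show that $\Phi\ge0$ and find the cases of equality.

A word that ends at $[q(Q)]$ has $j=n-i\ge n-L$. If equality holds, it enters
the core at $[p(Q)]$, and all its later letters are classes of mixed vertices.
It then stays in the image of $Q\cup Z^+\cup Z^-$, whose vertices have distinct
classes. So it is $w^+$ or $w^-$.

A word that leaves the core for $\omega_{2t}$ ends at $\omega_{n-j-1+2t-i}$. If
$j=1$, then $i\ne L$, because $[p(Q)]$ is a class of sources and has no exit
edge. So $i$ is even. Since the cycle has even length, the word cannot end at
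$\omega_{n-3}$. This proves $\Phi\ge0$. Equality means that $j\in\{1,2\}$ and
$i\equiv2t\pmod{2\rho+4}$, and the congruence forces $i=2t$.

On the face $\Phi=0$, the words with $j=1$ are the words $w(H,u)$, by
Lemma~\ref{lem:fold}(3). Now put the following costs on the entry, core and exit
edges, where $x=\hgt(u)$, $y=\hgt(v)$ and $h=\hgt(H)$:
\[
(H,u):\ (x+h)(x+h-1),\qquad u\to v:\ 2xy+y(y-1),\qquad (v,H):\ 2yh .
\]
All other edges have cost $0$. The words $w^\pm$ and $w(H,u)$ involve only
height $0$, so they have cost $0$. A word with $j=2$ has cost
$(x+y+h)(x+y+h-1)\ge0$. By Lemma~\ref{lem:fold}(2), this vanishes exactly for
the words $w(H,u,v)$. The words of cost $0$ thus give the required face $F$.

A word $w(H,u,v)$ or $w(H,u)$ is determined by its only entry edge and its only
exit edge. The words $w^\pm$ are the only ones that use $\alpha_L\to[p(Q)]$, and
they use different edges of $Q$. So no word of $F$ has its set of transitions
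contained in that of another. Each column is therefore cut out of $F$ by setting
coordinates to zero, and is a vertex.
\end{proof}

For $\ve b\in B$, let $V_{\ve b}$ be the set of vertices of $F$ that come from
the two rings of the link of $\ve b$. Let $V_{\ve g}$ consist of the vertices
from the four rings of the special links, together with $\ve a_{w^+}$ and
$\ve a_{w^-}$. A ring with $l$ edges gives at most $2l$ words, so each of these
sets has at most $82$ elements. For $J\subseteq M_k$ put
$V_J=\bigcup_{\ve b\in J}V_{\ve b}$.

\begin{prop}\label{prop:face}
Let $n\ge2S^2$, and let $k$ be given by \eqref{eq:k}.
\begin{enumerate}
\item For every $J\subseteq M_k$, the set $V_J$ is the vertex set of a face of
$P^{S,T}$.
\item There are nonzero numbers $\varepsilon(\ve v)$, one for each vertex of
$F$, with the following property. The dependencies among the vertices of $F$ are
exactly the functions
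\[
\ve v\mapsto s_{\ve b}\,\varepsilon(\ve v)\quad(\ve v\in V_{\ve b}),
\qquad\text{where }\sum_{\ve b\in M_k}s_{\ve b}\ve b=\ve 0 .
\]
Here $\varepsilon(\ve a_{w^+})=1$. For $\ve b\in B$, the values of $\varepsilon$
on $V_{\ve b}$ are $\pm1$ and do not depend on $n$, and both signs occur.
\end{enumerate}
\end{prop}

\begin{proof}
Each entry edge is used by the words of a single ring, and $\alpha_L\to[p(Q)]$
is used only by $w^\pm$. Setting the appropriate counts to zero proves (1).

For (2), consider a linear combination of the vertices. Fix a ring $H$. Let
$\lambda_{uv}$ be the coefficient of $w(H,u,v)$, and let $\mu_u$ be that of
$w(H,u)$, with $\mu_u=0$ if there is no such word. The entry and exit edges of
$H$ cancel if and only if
\begin{equation}\label{eq:flow}
\mu_u+\sum_{v}\lambda_{uv}=0=\mu_u+\sum_{v}\lambda_{vu}
\qquad\text{for all vertices $u$ of }H .
\end{equation}
The solutions are $\lambda=s_H\ve h(H)$ with $s_H\in\R$, and $\mu$ is then
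determined. Indeed, $\mu_u=\pm s_H$ if $u$ is both a tail and a head in $H$, and
otherwise both sums vanish. The edge $\alpha_L\to[p(Q)]$ cancels if and only if
$w^+$ and $w^-$ have coefficients $s$ and $-s$. Given these conditions, the core
edges cancel if and only if
\begin{equation}\label{eq:core}
\sum_Hs_H\ve h(H)+s\bigl(\ve\gamma(Q)+k\ve\gamma(Z^+)-k\ve\gamma(Z^-)\bigr)
=\ve 0 .
\end{equation}

The remaining edges then cancel as well. By \eqref{eq:flow}, the coefficients of
the words of a ring add up to zero. These words use the same edges of the
$\alpha$-path and of the $\omega$-cycle, except for the last step
$\omega_{n-3}\to\omega_{n-2}$ of $w(H,u)$. The words $w^\pm$ also agree on the
path. So the combination is supported on this one edge. Its coordinate sum is
$n$ times the sum of all coefficients, which is zero.

It remains to solve \eqref{eq:core}. The edges into the vertices $d_i$ of a link
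occur only in its two rings, with the same signs. Hence $s_{H^-}=-s_{H^+}$.
Write $s_{\ve b}$ for $s_{H^+}$ in the link of $\ve b\in B$, and $s',s''$ for
these values in the two links \eqref{eq:special}. By \eqref{eq:rings}, equation
\eqref{eq:core} becomes a relation among the diamond vectors. The coefficients
of $\ve\gamma(Q)$ and $\ve\gamma(Z^\pm)$ vanish if and only if $s'=s$ and
$s''=ks$. Those of the $\ve\gamma(R_i)$ then vanish if and only if
\[
\sum_{\ve b\in B}s_{\ve b}\ve b+s(\ve e_1-k\ve e_2)=\ve 0 .
\]
This proves (2), with $s_{\ve g}=s$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{Combinatorial types}

The whole face $F$ is needed to force the value of $k$. Once forced, however,
$k$ can be read from a bounded number of vertices. A design polytope offers only
polynomially many such readings.

\begin{prop}\label{prop:ratio}
Let $2S^2<T\le2^{\delta S^2}$, and let $k$ be given by \eqref{eq:k}. Suppose
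that $P^{S,T}$ and $P^{S,T'}$ have the same combinatorial type, where
$n'=T'-1\ge2S^2$. Then $k=f_1(n')/f_2(n')$ for some $f_1,f_2\in\Z[\tau]$ of
degree at most $500$ and norm at most $(4S^3)^{500}$.
\end{prop}

\begin{proof}
We have $2\le k<T/4<2^{m-1}$. Fix an isomorphism of face lattices, and let
$V'_J$ be the image of $V_J$. Let $\mathcal D_J$ be the space of dependencies of
$V'_J$, and put $\mathcal D=\mathcal D_{M_k}$. By Proposition~\ref{prop:face}
and \eqref{eq:dep},
\begin{equation}\label{eq:nullity}
\dim\mathcal D_J=|J|-\rank J\qquad(J\subseteq M_k).
\end{equation}
Every $\ve b\in M_k$ lies in the span of the other members. So
$\mathcal D_{M_k\setminus\{\ve b\}}$ has codimension one in $\mathcal D$, and the
restrictions of the elements of $\mathcal D$ to $V'_{\ve b}$ form a line. Choose
$\ve v_{\ve b}\in V'_{\ve b}$ at which a generator of this line is nonzero. An
element $\lambda\in\mathcal D$ vanishes on $V'_{\ve b}$ if and only if
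$\lambda(\ve v_{\ve b})=0$.

It follows that $\lambda\mapsto(\lambda(\ve v_{\ve b}))_{\ve b}$ maps
$\mathcal D$ isomorphically onto a subspace $W\subseteq\R^{M_k}$. It maps
$\mathcal D_J$ onto the elements of $W$ supported in $J$. Let $\ve b'$ be the
image in $\R^{M_k}/W$ of the unit vector indexed by $\ve b$. The dependencies of
the family $(\ve b')$ form the space $W$, so by \eqref{eq:nullity} this family
has the same ranks as $M_k$. Lemma~\ref{lem:rigid} gives nonzero $t_{\ve b}$ with
\[
W=\Bigl\{(s_{\ve b})\Bigm|\sum s_{\ve b}t_{\ve b}\ve b=\ve 0\Bigr\}.
\]
Let $\lambda$ span $\mathcal D_J$ for $J=\{\ve e_1,\ve e_2,\ve e_1-\ve e_2\}$,
and let $\mu$ span $\mathcal D_J$ for $J=\{\ve e_1,\ve e_2,\ve g\}$. The
relations in these two sets have coefficients $(1,-1,-1)$ and $(1,-k,-1)$.
Therefore
\begin{equation}\label{eq:cross}
k=\frac{\lambda(\ve v_{\ve e_1})\,\mu(\ve v_{\ve e_2})}
       {\lambda(\ve v_{\ve e_2})\,\mu(\ve v_{\ve e_1})}.
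\end{equation}

This ratio does not change if we rescale $\lambda$, $\mu$, or the individual
vertices. So we may replace each vertex by its multiple $\ve v(n')$ from
Lemma~\ref{lem:vertices}. Each of $\lambda$ and $\mu$ is, up to scale, the only
dependency of at most $3\cdot82<250$ such vectors. By Cramer's rule, its entries
can be taken to be signed minors of order less than $250$. These are the values
at $n'$ of integer polynomials of degree at most $250$ and norm at most
$(4S^3)^{250}$. Substituting in \eqref{eq:cross} finishes the proof.
\end{proof}

\begin{thm}\label{thm:types}
There are absolute constants $\delta,K>0$ such that the following hold for all
sufficiently large $S$.
\begin{enumerate}
\item Among the polytopes $P^{S,T}$ with $3\le T\le2^{\delta S^2}$, no
combinatorial type occurs more than $S^K$ times.
\item If $S^K\le T\le2^{\delta S^2}$, then $P^{S,T'}$ has the combinatorial type
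of $P^{S,T}$ for only finitely many $T'$.
\end{enumerate}
\end{thm}

\begin{proof}
There are $S^{O(1)}$ pairs $(f_1,f_2)$ as in Proposition~\ref{prop:ratio}. For
(1), discard the values $T\le2S^2$, and fix one remaining $T'$ with the given
type. For every other $T$ with this type, $k$ is one of the $S^{O(1)}$ numbers
$f_1(n')/f_2(n')$. By \eqref{eq:k}, each $k$ comes from at most four values
of~$T$.

For (2), suppose that the type of $P^{S,T}$ occurs for infinitely many $T'$. One
pair $(f_1,f_2)$ serves for infinitely many of them, so $f_1=kf_2$ with
$f_2\ne0$. Hence $k\le\|f_1\|\le(4S^3)^{500}$. As $T\le4k+S+4$, this gives
$T<S^K$ when $K$ is large enough.
\end{proof}

\begin{cor}\label{cor:main}
As $S\to\infty$, both of the following quantities are $2^{\Theta(S^2)}$: the
number of combinatorial types among the polytopes $P^{S,T}$, $T\ge3$; and the
least $T_0$ such that the sequence of these types is periodic, with any period,
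for $T\ge T_0$.
\end{cor}

\begin{proof}
By Theorem~\ref{thm:upper}, both are at most $2^{7S^2}+\Lambda$, and
$\Lambda\le S!$. By Theorem~\ref{thm:types}, there are at least
$(2^{\delta S^2}-3)/S^K$ types, and the type at $T=\lfloor2^{\delta S^2}\rfloor$
occurs only finitely often.
\end{proof}

\subsection{Tables}

A table does not prescribe which vertices lie on which facets, so its threshold
needs a separate argument.

\begin{thm}\label{thm:tables}
For all sufficiently large $S$, every table of period $\Pi$, degree $d$ and
threshold $T_0$ satisfies
\[
T_0+4S\,\Pi\,(d+2)+2S^2\ \ge\ 2^{\delta S^2}.
\]
In particular, if $\Pi$ and $d$ are $2^{o(S^2)}$, then $T_0\ge2^{\Omega(S^2)}$.
\end{thm}

\begin{proof}
Let $T>2S^2$ range over one residue class modulo $4(2\rho+4)\Pi$. This modulus
is at most $4S\Pi$. On the class, the list of rows and the graph $G$ are fixed,
and every vertex of $F$ is an affine function of $T$.

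Apply Lemma~\ref{lem:binary} to $k_*=2^m-1$. We obtain $\ve z$ and a basis
$I\subset B$ of $\ve z^\perp$. Since $\ve z\cdot\ve e_2=1$ and
$\ve z\cdot\ve g=k_*-k$, the set $J=I\cup\{\ve e_2,\ve g\}$ has a unique
relation with coefficient $1$ at $\ve g$. Its coefficient at $\ve e_2$ is
$k-k_*$. Put $\ve u=\ve a_{w^+}$, choose $\ve v\in V_{\ve e_2}$ with
$\varepsilon(\ve v)=-1$, and let $X=V_J\setminus\{\ve u,\ve v\}$. By
Proposition~\ref{prop:face}, $V_J$ is the vertex set of a face, the set
$X\cup\{\ve v\}$ is linearly independent, and
\begin{equation}\label{eq:flip}
\ve u-(k-k_*)\ve v\in\langle X\rangle .
\end{equation}

Suppose first that $k>k_*$. A linear function that vanishes on $X$ and is
positive at $\ve v$ is then positive at $\ve u$. So $X$ is the vertex set of a
face. If also $T\ge T_0$, some row of the table vanishes on $X$ and not at
$\ve v$. One row $\ve c$ does so for infinitely many $T$. As polynomials in $T$,
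its products with the members of $X$ vanish identically, and
$f=\ve c\cdot\ve v$ is nonzero of degree at most $d+1$. By \eqref{eq:flip},
$\ve c\cdot\ve u=(k-k_*)f$ on the whole class.

Now let $T$ lie in the class, with $\max(T_0,2S^2+1)\le T\le2^{\delta S^2}$.
Then $k<2^{m-1}\le k_*$. The row is valid, so both $f(T)$ and $(k-k_*)f(T)$ are
non-negative. Hence $f(T)=0$. This interval therefore contains at most $d+1$
members of the class, and its length is less than $4S\Pi(d+2)$.
\end{proof}

\section{Discussion}\label{sec:discussion}

We have determined, up to the constant in the exponent, how far the facet
description of \cite{HMTY} extends. Its form survives for every number of
states, with period $\lcm(1,\dots,S)$ and degree at most $S/2$. For tables of
this period and degree, Theorems~\ref{thm:upper} and~\ref{thm:tables} show that
the best threshold is $2^{\Theta(S^2)}$. Thus, for large $S$, the eventual
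combinatorial types are almost never seen among words of length below
$2^{\delta S^2}$.

We made no attempt to optimize $\delta$ and $K$, and the lower bounds say
nothing about small values such as $S=4$. They also concern the face lattice and
the defining inequalities only. Different face lattices can have the same
numbers of faces, so our argument does not settle the corresponding question for
the $f$-vector studied in \cite{HMY}.

\begin{question}
Does the number of facets of $P^{S,T}$ also become periodic only at time
$2^{\Omega(S^2)}$?
\end{question}

\end{document}
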